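# Hidden Graphs in Combinatorial Feature Selection: Complexity Dichotomies

Claude

*Autonomous unpublished manuscript*

## Abstract

Every selection of dimensions of a dataset defines a graph in which nearby points are adjacent. Froese asked for a largest selection whose graph is a disjoint union of cliques. He showed that this is easy for the $L_\infty$-distance and hard for the other $L_p$-distances. We study the same question for a general graph property $\Pi$.

Our main result covers every $\Pi$ given by finitely many forbidden induced subgraphs, when each dimension has its own distance function and these are combined by taking the maximum. Either all maximal solutions can be listed in polynomial time, or the problem is NP-hard to approximate within some fixed power of the number of dimensions. Which case holds is decidable from the forbidden graphs.

For the same properties we prove a dichotomy for each $L_p$-distance with integer $p\ge1$, over every fixed finite alphabet containing $\{0,1,2\}$. For the $L_\infty$-distance on numerical data, we classify the finitely defined properties closed under disjoint union and all hereditary properties closed under join. We also show that Froese's problem is W[2]-hard in the number of deleted dimensions for binary data under the Hamming distance.

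## 1 Introduction

A biologist returns from an expedition with a thousand beetles and takes two hundred measurements of each. She regards two beetles as similar if they agree in every measurement up to some tolerance. Unfortunately, some measurements reflect only age or diet, and the resulting similarity network shows no pattern. She therefore wants to discard as few measurements as possible so that the network takes a shape that makes biological sense.

Which shape that is depends on her hypothesis. Sharply separated species would appear as disjoint cliques. She might also tolerate a few hybrids, or a few dissimilar pairs within a species. Or she might expect the gradual variation described by an interval graph. Each hypothesis gives a different computational problem, and she would like to know which of them she can solve.

### 1.1 Hidden Graphs: A Framework

Charikar et al. [CGK+00] introduced *subspace selection*, the task of retaining as many dimensions as possible subject to a property of the projected data. Froese [Fro12] proposed to express this property through the similarity graph and studied the case of *cluster graphs*, that is, disjoint unions of cliques. We allow any fixed graph property $\Pi$.

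> **Hidden $\Pi$-Graph**
> **Input:** Points $x_v\in\Sigma^d$ indexed by an $n$-element set $V$, a rational $r\ge0$, and $k\in\mathbb N$.
> **Question:** Is there a set $K\subseteq[d]$ with $|K|\ge k$ such that the graph $G_K:=(V,\{uv \mid \mathrm{dist}_K(x_u,x_v)\le r\})$ belongs to $\Pi$?

We call $K$ *feasible* if $G_K\in\Pi$, and we write $t:=d-k$ for the number of dimensions that may be deleted. We consider three kinds of distance.

- In **Max-HG($\Pi$)**, each dimension $j$ has its own distance function $\delta_j$, given as a table, and $\mathrm{dist}_K=\max_{j\in K}\delta_j$. A special case is *angular* data, where $\Sigma=\mathbb Q/\mathbb Z$ and $\delta_j$ is arc length.
- **$L_\infty$-HG($\Pi$)** is the special case with $\Sigma\subseteq\mathbb Q$ and $\delta_j(x,y)=|(x)_j-(y)_j|$.
- In **$L_p$-HG($\Pi$)**, for a fixed integer $p\ge1$, we have $\Sigma\subseteq\mathbb Q$ and $\mathrm{dist}_K(x,y)=\sum_{j\in K}|(x)_j-(y)_j|^p$.

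In all cases $\mathrm{dist}_\emptyset=0$.

For cluster graphs, Froese gave a polynomial-time algorithm for $L_\infty$ [Fro12, Proposition 3.7]. For $L_p$ he proved W[2]-hardness with respect to $t$, using an unbounded alphabet [Fro12, Theorem 3.8]. His conclusion asks about finite alphabets, other distance functions, and relaxed notions of clustering.

### 1.2 Overview and Results

Table 1.1 lists our results. A property is *finitely defined* if it is given by finitely many forbidden induced subgraphs. It is *additive* if it is closed under disjoint union.

**Table 1.1:** Overview of the results. The constant $\gamma>0$ depends on $\Pi$.

| Problem | Properties covered | Polynomial-time cases | All other cases | Theorem |
|---|---|---|---|---|
| Max-HG | finitely defined | tame properties | NP-hard to approximate within $d^\gamma$; NP-hard for angular data | 3.2 |
| $L_\infty$-HG | finitely defined and additive | closed under intersection | NP-hard to approximate within $d^\gamma$ | 4.1 |
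| $L_\infty$-HG | hereditary and closed under join | all graphs; complete graphs; complements of matchings | NP-hard | 4.3 |
| $L_p$-HG, fixed finite $\Sigma\supseteq\{0,1,2\}$ | finitely defined | large members stay in $\Pi$ under edge deletion | NP-hard; W[1]-hard with respect to $t$ | 5.4 |

Section 3 contains the main result. A property turns out to be *tame* exactly if its $n$-vertex members form a union of polynomially many families that are closed under intersection. The proof looks for certain sunflowers of partial copies of a forbidden graph. If arbitrarily large ones exist, they encode Independent Set. If not, then after guessing a bounded number of points, every forbidden subgraph has one prescribed repair.

Section 4 treats numerical data. One consequence is that Froese's tractable case is essentially unique. Among hereditary notions of dense clusters, and unless P = NP, only cliques can be found in polynomial time, apart from clusters of bounded size and the trivial notion (Corollary 4.2).

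Section 5 treats the $L_p$-distances and answers the question about finite alphabets (Corollary 5.3).

We do not obtain a full classification of $L_\infty$-HG for properties that are neither additive nor closed under join.

### 1.3 Related Work

The earlier work on combinatorial feature selection known to us treats one target property at a time. The results closest to ours are those on cluster graphs in [Fro12]; see also [FBNS13]. Bandyapadhyay et al. [BFGS21] study feature selection for categorical clustering. Froese et al. [FBNS16] prove a dichotomy for Distinct Vectors in which the property is fixed and the restriction on the data varies.

Lewis and Yannakakis [LY80] classified vertex deletion problems for all hereditary properties, and we adapt their extremal argument in one case of Theorem 4.3. Aravind et al. [ASS17] classified edge modification problems for a single forbidden induced subgraph. Deleting a dimension changes many pairs at once, as does deleting a hedge in the cluster deletion problem of Konstantinidis et al. [KPV25]. Bredereck et al. [BKK+19] also select layers of a multi-layer graph, but they require the property in each selected layer separately. Relaxed notions of clusters are studied by Guo et al. [GKKU11].

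Two further lines of work shaped our approach. First, Horn-type constraints are a tractable case in the classification of Boolean optimization problems by Khanna et al. [KSTW01]. In that setting constraints can be placed freely, whereas a graph property constrains all vertex tuples at once, which creates additional tractable cases. Second, graphs without large induced matchings have polynomially many maximal independent sets [BY89], and Yolov [Yol16] extended this to hypergraphs of bounded rank. Theorem 3.2 is a statement of this kind for solution families that need not be closed under taking subsets.

## 2 Preliminaries

**Graphs.** We write $[q]:=\{1,\dots,q\}$ and denote the independence number of a graph $\Gamma$ by $\alpha(\Gamma)$. A *property* is an isomorphism-closed class of finite graphs that contains the graphs on at most one vertex. It is *hereditary* if it is closed under induced subgraphs.

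The *intersection* of two graphs on the same vertex set consists of their common edges. The *join* of two graphs is their disjoint union together with all edges between them. A *matching* is a graph of maximum degree at most one.

**Known results.** We use the following facts.

- A graph $\Gamma$ without a clique on $s\ge2$ vertices has fewer than $\binom{\alpha(\Gamma)+s-1}{s-1}\le(\alpha(\Gamma)+1)^{s-1}$ vertices [ES35].
- For every $\varepsilon>0$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N^{1-\varepsilon}$ from those with $\alpha\le N^\varepsilon$ [Hås99, Zuc07].
- Independent Set is NP-hard on graphs of maximum degree three [GJS76].
- Independent Set is W[1]-hard with respect to the solution size. Hitting Set is NP-hard, and W[2]-hard with respect to the solution size [DF99].

**Templates.** Let $U$ and $B$ be disjoint finite sets. A *template* is a graph $T$ on $U\cup(B\times[2])$ in which $U\cup(B\times\{1\})$ and $U\cup(B\times\{2\})$ induce the same graph once the index is dropped. This graph on $U\cup B$ is the *base* of $T$.

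Let $T^m$ be the graph on $U\cup(B\times[m])$ in which $U\cup(B\times\{i,j\})$ induces $T$ for all $i<j$, where $T^1$ is the base. The sets $B\times\{i\}$ are its *blocks*. The next lemma is a standard application of Ramsey's theorem.

**Lemma 2.1.** *Let $\Pi$ be hereditary and let $\mathcal B$ be a set of graphs on $U\cup B$. Suppose that, for every $m$, some graph in $\Pi$ on $U\cup(B\times[m])$ induces a member of $\mathcal B$ on each set $U\cup(B\times\{i\})$. Then there is a template $T$ with base in $\mathcal B$ such that $T^m\in\Pi$ for all $m$.*

*Proof.* In such a graph, color each pair $i<j$ by the graph induced on $U\cup(B\times\{i,j\})$. There are finitely many colors. For any $m\ge3$, a sufficiently large such graph therefore has a monochromatic set of $m$ indices. These indices give an induced $T^m$ for a template $T$ with base in $\mathcal B$. One template occurs for infinitely many $m$, and by heredity it works for all $m$. □

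## 3 The Maximum Distance: A Dichotomy

We say that dimension $j$ *separates* the pair $uv$ if $\delta_j(x_u,x_v)>r$. The non-edges of $G_K$ are the pairs separated by some $j\in K$. Hence

$$G_{K\cup K'}=G_K\cap G_{K'}. \tag{3.1}$$

In Max-HG, a dimension can separate any prescribed set of pairs: take $r=1$ and a metric with nonzero distances 1 and 2.

Let $H$ be a non-complete graph on $[q]$ and let $e$ be a non-edge of $H$. An *$e$-copy* of $H$ in a graph $G$ is an injection $\varphi\colon[q]\to V(G)$ that maps every edge to an edge and maps $e$ to a non-edge. The other non-edges of $H$ are unconstrained.

Let $C\subsetneq[q]$ and let $\psi\colon C\to V(G)$ be injective. An *$(e,m)$-sunflower with core $\psi$* is a set of $m$ $e$-copies that extend $\psi$ and whose *petals* $\varphi([q]\setminus C)$ are pairwise disjoint.

**Definition 3.1.** The pair $(H,C)$ is *$m$-realizable* if there are $G\in\Pi$ and $\psi$ such that, for every non-edge $e$ of $H$, the graph $G$ has an $(e,m)$-sunflower with core $\psi$. It is a *conflict* if $H\notin\Pi$ and it is $m$-realizable for every $m$.

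A property defined by a finite family $\mathcal F$ of forbidden induced subgraphs is *wild* if it has a conflict $(H,C)$ with $H\in\mathcal F$. Otherwise it is *tame*.

For example, cluster graphs are tame. Their forbidden graph $P_3$ has only one non-edge $e$, so every $e$-copy is an induced copy. Cluster graphs with at most two clusters are wild. Here one takes $H$ to be three isolated vertices, $C=\emptyset$, and $G$ the union of two large cliques.

**Theorem 3.2.** *Let $\Pi$ be defined by a finite family $\mathcal F$ of forbidden induced subgraphs.*

1. *If $\Pi$ is tame, then every instance of Max-HG($\Pi$) has $n^{O(1)}$ inclusion-maximal feasible sets, and they can be listed in polynomial time.*
2. *If $\Pi$ is wild, then for some $\gamma>0$ it is NP-hard to approximate the largest size of a feasible set within a factor of $d^\gamma$. For infinitely many $n$ there are instances with $2^{\Omega(n)}$ maximal feasible sets. The decision problem is NP-complete even for angular data.*
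3. *Given $\mathcal F$, it is decidable whether $\Pi$ is tame.*

The three parts are proved in the next three subsections. All hidden constants depend only on $\mathcal F$.

### 3.1 A Polynomial-Time Algorithm

A *rule* $A\to e$ consists of a set $A$ of vertex pairs and a vertex pair $e$. A graph *obeys* the rule if $e$ is an edge or some pair in $A$ is a non-edge. The graphs obeying a set of rules are closed under intersection. The following lemma is the usual propagation for Horn clauses. For the rules $\{uv,vw\}\to uw$ it is Algorithm 1 of [Fro12].

**Lemma 3.3.** *Given an instance and a set $\mathcal R$ of rules, one can compute in polynomial time a set $K_{\mathcal R}\subseteq[d]$ whose graph obeys $\mathcal R$ and which contains every $K'$ whose graph obeys $\mathcal R$.*

*Proof.* Start with $K=[d]$. While $G_K$ violates a rule $A\to e$, remove from $K$ all dimensions that separate $e$. Each round removes at least one dimension, so there are at most $d$ rounds.

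Suppose that $G_{K'}$ obeys $\mathcal R$ and that $K'\subseteq K$ before a round. The pairs in $A$ are edges of $G_K$ and hence of $G_{K'}$. Thus $e$ is an edge of $G_{K'}$, and the round removes no dimension of $K'$. □

**Lemma 3.4.** *Let $\Pi$ be tame. Given $V$, one can compute in polynomial time $n^{O(1)}$ sets of rules with the following two properties.*

*(a) A graph obeying one of these sets contains no non-complete member of $\mathcal F$ as an induced subgraph.*

*(b) Every graph in $\Pi$ on $V$ obeys one of these sets.*

*Proof.* Since $\mathcal F$ is finite, there is an $m_0$ such that no pair $(H,C)$ with $H\in\mathcal F$ is $m_0$-realizable. Fix a non-complete $H\in\mathcal F$ on $[q]$.

A *scheme* for $H$ is a rooted tree whose nodes are injective partial maps from $[q]$ to $V$, with the empty map at the root. Each node $\psi$ carries

- a non-edge $e(\psi)$ of $H$, and
- a set $Z(\psi)\subseteq V\setminus\operatorname{im}\psi$ of at most $m_0q$ vertices, which is empty if $\psi$ is total.

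The children of $\psi$ are the maps $\psi\cup\{a\mapsto z\}$ with $a\notin\operatorname{dom}\psi$ and $z\in Z(\psi)$. The rules of the scheme are
$$\varphi(E(H))\to\varphi(e(\psi)),$$
for all nodes $\psi$ and all injections $\varphi\colon[q]\to V$ that extend $\psi$ and avoid $Z(\psi)$.

A scheme has depth at most $q$, and each node has at most $m_0q^2$ children. It therefore has a bounded number of nodes, each with $n^{O(1)}$ possible labels. So there are $n^{O(1)}$ schemes. For every way of choosing one scheme for each non-complete $H\in\mathcal F$, we output the union of their rules.

To prove (a), let $\varphi$ be an induced copy of $H$ and walk down the scheme from the root. As long as $\varphi(a)\in Z(\psi)$ for some $a$, move from $\psi$ to the child $\psi\cup\{a\mapsto\varphi(a)\}$. The walk ends at a node $\psi$ such that $\varphi$ extends $\psi$ and avoids $Z(\psi)$. The corresponding rule is violated.

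To prove (b), let $G\in\Pi$ and build a scheme for $H$ from the root downwards. Consider a node $\psi$ with domain $C\ne[q]$. Since $(H,C)$ is not $m_0$-realizable, there is a non-edge $e$ for which $G$ has no $(e,m_0)$-sunflower with core $\psi$. Put $e(\psi):=e$.

As in the proof of the sunflower lemma [ER60], take a maximal family of $e$-copies that extend $\psi$ and have disjoint petals. Let $Z(\psi)$ be the union of these petals. Then $|Z(\psi)|\le m_0q$, and every $e$-copy extending $\psi$ meets $Z(\psi)$. A violated rule of this node would be an $e$-copy that extends $\psi$ and avoids $Z(\psi)$. Hence $G$ obeys all rules of the node.

Finally, let $\psi$ be total. It is not an induced copy of $H$. If it maps some edge to a non-edge, any choice of $e(\psi)$ works. Otherwise it maps some non-edge to an edge, and we let $e(\psi)$ be this non-edge. □

*Proof of Theorem 3.2(1).* For each rule set $\mathcal R$ from Lemma 3.4, let $\mathcal G_{\mathcal R}$ be the family of graphs on $V$ that obey $\mathcal R$ and contain no complete member of $\mathcal F$. These families are closed under intersection, and their union is exactly the set of graphs in $\Pi$ on $V$.

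Let $K$ be a maximal feasible set, with $G_K\in\mathcal G_{\mathcal R}$. Then $K\subseteq K_{\mathcal R}$. The graph of $K_{\mathcal R}$ obeys $\mathcal R$ and is a subgraph of $G_K$, so it also belongs to $\mathcal G_{\mathcal R}$. By maximality, $K=K_{\mathcal R}$. It thus suffices to compute all sets $K_{\mathcal R}$ and keep the maximal feasible ones. □

### 3.2 NP-Hardness and Inapproximability

Let $\Pi$ be hereditary with a conflict $(H,C)$. Let $E_0$ be the set of non-edges of $H$ inside $C$, and let $e_1,\dots,e_s$ be the remaining non-edges. The first lemma says that we may choose, independently for many copies of $H$, a non-edge to be preserved.

**Lemma 3.5.** *Let $f_1,\dots,f_b$ be any sequence of non-edges of $H$. Then there are $G\in\Pi$, an injection $\psi\colon C\to V(G)$ mapping $E_0$ to non-edges, and an $f_i$-copy extending $\psi$ for each $i$, such that the $b$ petals are pairwise disjoint. Moreover, $s\ge2$.*

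*Proof.* Take $G$ and $\psi$ witnessing $(qb+1)$-realizability. For each $e\in E_0$ some $e$-copy extends $\psi$, so $\psi(e)$ is a non-edge. Choose the copies one after another. The petals chosen so far contain at most $qb$ vertices, and each vertex lies in at most one petal of the $f_i$-sunflower. So some petal of this sunflower is still free.

If $s=1$, every $e_1$-copy extending $\psi$ is an induced copy of $H$. If $s=0$, the same holds for every $e$-copy extending $\psi$. Both contradict $H\notin\Pi$. □

**The construction.** Let $\Gamma$ be a graph on $[N]$. A *site* is an $s$-vertex clique $Q$ of $\Gamma$, with its vertices listed in increasing order. Define
$$V:=C\cup\{(Q,a)\mid Q\text{ is a site},\ a\in[q]\setminus C\}.$$
Let $\varphi_Q\colon[q]\to V$ fix $C$ and send every other $a$ to $(Q,a)$. The pairs in the sets $\varphi_Q(E(H))$ are *protected*. For $v\in[N]$, put
$$P_v:=\{\varphi_Q(e_i)\mid v\text{ is the $i$-th vertex of the site }Q\}.$$
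The images of different sites overlap only in $C$. Hence no pair in $E_0$ or $P_v$ is protected. With $L:=n^2+1$, we create

- for each unprotected pair, one *light* dimension that separates only this pair, and
- for each $v\in[N]$, $L$ identical *heavy* dimensions that separate exactly $E_0\cup P_v$.

Let $\mathrm{opt}$ denote the largest size of a feasible set.

**Lemma 3.6.** *We have $L\cdot\alpha(\Gamma)\le\mathrm{opt}<L\cdot(\alpha(\Gamma)+1)^{s-1}$.*

*Proof.* For the lower bound, let $I$ be an independent set. Each site $Q$ contains at most one vertex of $I$. Let $i(Q)$ be the position of this vertex, or 1 if there is none. Apply Lemma 3.5 to the sequence of non-edges $e_{i(Q)}$. Identify $\psi(C)$ with $C$, identify the petals with the points of the sites, and discard all other vertices.

This yields a graph $G\in\Pi$ on $V$ in which every protected pair is an edge. All pairs in $E_0$, and in $P_v$ for $v\in I$, are non-edges. Let $K$ consist of the heavy dimensions of the vertices in $I$ and the light dimensions of all non-edges of $G$. Then $G_K=G$ and $|K|\ge L|I|$.

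For the upper bound, let $K$ be feasible. Let $J$ be the set of vertices with a heavy dimension in $K$. If $J$ contained a site $Q$, then $\varphi_Q$ would be an induced copy of $H$ in $G_K$. Thus $\Gamma[J]$ has no $s$-vertex clique, and $|J|<(\alpha(\Gamma)+1)^{s-1}$. Since there are fewer than $L$ light dimensions, $|K|<L(|J|+1)\le L(\alpha(\Gamma)+1)^{s-1}$. □

The reduction never has to compute the graph $G$. The light dimensions supply whatever non-edges $G$ needs between different sites.

*Proof of Theorem 3.2(2).* Put $\varepsilon:=1/(4s)$. By Lemma 3.6:

- if $\alpha(\Gamma)\ge N^{1-\varepsilon}$, then $\mathrm{opt}\ge LN^{7/8}$;
- if $\alpha(\Gamma)\le N^\varepsilon$, then $\mathrm{opt}<2^sLN^{1/4}$.

For large $N$ the gap exceeds $N^{1/2}$. The construction takes polynomial time and $d=N^{O(1)}$, so this proves the inapproximability.

Next, let $\Gamma$ consist of $b$ disjoint $s$-vertex cliques, so that $n=\Theta(b)$. For each of the $s^b$ maximum independent sets, some maximal feasible set contains all its heavy dimensions. A feasible set can do this for at most $(s-1)^b$ of them, because its set $J$ misses a vertex of every clique. There are thus at least $(s/(s-1))^b$ maximal feasible sets.

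It remains to treat angular data. Membership in NP is clear. Let the heavy dimensions of $v$ separate only $P_v$. For each pair in $E_0$, add $L(N+1)$ *anchor* dimensions that separate only this pair. Set
$$k:=|E_0|\,L(N+1)+L\lceil N^{1-\varepsilon}\rceil .$$
If $\alpha(\Gamma)\ge N^{1-\varepsilon}$, the solution from Lemma 3.6 together with all anchors is feasible and has size at least $k$.

Conversely, there are fewer than $L(N+1)$ heavy and light dimensions. A feasible set of size at least $k$ therefore contains an anchor for every pair in $E_0$. The upper bound of Lemma 3.6 then applies to its heavy and light dimensions, and for large $N$ it excludes $\alpha(\Gamma)\le N^\varepsilon$.

The set $P_v$ contains at most one pair from each site, and each of its pairs has an endpoint outside $C$. So the pairs separated by any one dimension now form vertex-disjoint stars. Put $M:=n+1$. Place the center of the $i$-th star at $i/(2M)$, its leaves at $i/(2M)+1/2$, and all other points at 0. With $r:=1/2-1/(2M)$, exactly the antipodal pairs are separated, and these are the desired pairs. □

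### 3.3 Recognizing Tame Properties

*Proof of Theorem 3.2(3).* Fix a non-complete $H\in\mathcal F$ on $[q]$ and a set $C\subsetneq[q]$. Let $U:=C$, and let $B$ consist of one copy of $[q]\setminus C$ for each non-edge of $H$. Let $\mathcal B$ be the set of graphs on $U\cup B$ in which, for every non-edge $e$, the set $C$ together with the copy belonging to $e$ forms an $e$-copy of $H$.

If $(H,C)$ is a conflict, then Lemmas 3.5 and 2.1 give a template $T$ with base in $\mathcal B$ and $T^m\in\Pi$ for all $m$. Conversely, for such a template, $T^m$ witnesses $m$-realizability.

Let $h$ be the largest order of a graph in $\mathcal F$. Any $h$ vertices meet at most $h$ blocks. Hence $T^m\in\Pi$ for all $m$ if and only if $T^h\in\Pi$. This leaves finitely many graphs to test. □

Tameness also has a description that does not refer to $\mathcal F$.

**Corollary 3.7.** *A finitely defined property is tame if and only if its members on $[n]$ form a union of $n^{O(1)}$ families, each closed under intersection.*

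*Proof.* If $\Pi$ is tame, take the families $\mathcal G_{\mathcal R}$. Conversely, by (3.1), the graphs of two different maximal feasible sets cannot lie in the same intersection-closed subfamily of $\Pi$. So there are only $n^{O(1)}$ maximal feasible sets, and $\Pi$ is tame by Theorem 3.2(2). □

For example, the union of two finitely defined, intersection-closed properties is tame, although it need not be closed under intersection. So is the class of graphs that become cluster graphs after deleting a fixed number of outliers.

## 4 The $L_\infty$-Distance on Numerical Data

The algorithm of Section 3 applies to numerical data. The reduction does not apply directly, because a numerical dimension cannot separate an arbitrary set of pairs.

All reductions in this section use $\Sigma=\{0,1,2\}$ and $r=1$. A dimension then separates exactly the pairs with values 0 and 2. We can thus separate the edge set of any complete bipartite graph, in particular a star or a single pair.

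### 4.1 Additive Properties

**Theorem 4.1.** *Let $\Pi$ be hereditary and additive.*

1. *If $\Pi$ is not closed under intersection, then $L_\infty$-HG($\Pi$) is NP-hard to approximate within $d^\gamma$ for some $\gamma>0$, even for $\Sigma=\{0,1,2\}$.*
2. *If $\Pi$ is closed under intersection and finitely defined, then $L_\infty$-HG($\Pi$) is polynomial-time solvable.*

*Proof.* Part 2 follows from Corollary 3.7 and Theorem 3.2.

For part 1, take $G_1,G_2\in\Pi$ on $[q]$ with $H:=G_1\cap G_2\notin\Pi$. Then $H$ is not complete. Each non-edge $e$ of $H$ is a non-edge of $G_1$ or $G_2$, and the identity is an $e$-copy in that graph. Disjoint unions of copies of $G_1$ and $G_2$ thus show that $(H,\emptyset)$ is a conflict.

Use the construction of Section 3.2 with $C=\emptyset$ and one change. In the heavy dimensions of $v$, give the two endpoints of each pair in $P_v$ the values 0 and 2, and give all other points the value 1. Since $P_v$ contains at most one pair per site, every additionally separated pair joins two different sites.

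Such pairs are unprotected, so the upper bound of Lemma 3.6 is unaffected. For the lower bound, choose $G$ as a disjoint union with a suitable copy of $G_1$ or $G_2$ on each site. All pairs between sites are then non-edges, so the lower bound holds too. The gap follows as in Theorem 3.2. □

Part 1 does not require $\Pi$ to be finitely defined, and its hypothesis is often easy to check. Let $K_q^-$ be the complete graph on $q$ vertices minus one edge. Every non-complete $q$-vertex graph is an intersection of copies of $K_q^-$. So part 1 applies whenever $\Pi$ contains every $K_q^-$ but not every graph.

Examples are interval graphs, chordal graphs and cographs. Another example, for each $\ell\ge1$, is the class of graphs that differ from a cluster graph in at most $\ell$ pairs at every vertex. This is a relaxation of the kind proposed in [Fro12].

Call $\Pi$ a *clustering notion* if it is hereditary and additive, contains all complete graphs, and is preserved by inserting an edge inside a connected component. Let $\Pi_c$ be the class of graphs in which every component is complete or has at most $c$ vertices. Thus $\Pi_2$ is the class of cluster graphs.

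**Corollary 4.2.** *Let $\Pi$ be a clustering notion other than the class of all graphs. If $\Pi=\Pi_c$ for some $c\ge2$, then $L_\infty$-HG($\Pi$) is polynomial-time solvable. Otherwise it is NP-hard to approximate within $d^\gamma$ for some $\gamma>0$.*

*Proof.* A component of $G\cap G'$ with more than $c$ vertices lies inside components of $G$ and $G'$ with more than $c$ vertices. Hence $\Pi_c$ is closed under intersection. It is defined by forbidding the connected non-complete graphs on $c+1$ vertices, because in any larger such graph an induced $P_3$ can be grown connectedly to that size. So Theorem 4.1(2) applies.

By Theorem 4.1(1), it remains to show that an intersection-closed $\Pi$ equals some $\Pi_c$. Let $c\ge2$ be the largest number such that $\Pi$ contains all $c$-vertex graphs. By additivity, $\Pi_c\subseteq\Pi$. Suppose that a graph in $\Pi$ has a non-complete component on $q$ vertices. Inserting edges gives $K_q^-\in\Pi$. Then $\Pi$ contains all $q$-vertex graphs, so $q\le c$. □

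### 4.2 Join-Closed Properties

For properties closed under join, numerical data admit one further tractable case. The complements of matchings form a wild property, so their problem is NP-hard for angular data. For numerical data it is easy.

**Theorem 4.3.** *Let $\Pi$ be hereditary and closed under join. If $\Pi$ is the class of all graphs, of complete graphs, or of complements of matchings, then $L_\infty$-HG($\Pi$) is polynomial-time solvable. Otherwise it is NP-hard, even for $\Sigma=\{0,1,2\}$.*

*Proof.* We work with the *far graph* of $K$, which is the complement of $G_K$. Let $\mathcal P$ consist of the complements of the graphs in $\Pi$. It is hereditary and additive, and $K$ is feasible exactly if its far graph is in $\mathcal P$.

The first two tractable cases are immediate. Let $\mathcal P$ be the class of matchings. Suppose that a dimension separates two disjoint pairs $uv$ and $xy$, where $u$ has the smallest of the four values and $x$ has a smaller value than $y$. Then it also separates $uy$. Thus a dimension in a feasible set separates at most one pair. We keep all dimensions that separate nothing. We weight each pair by the number of dimensions that separate only this pair, and compute a maximum-weight matching.

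In all remaining cases, $\mathcal P$ contains a connected three-vertex graph but not all graphs. We distinguish three cases.

**Case 1: $\mathcal P$ contains all complete bipartite graphs.** Choose any $H\notin\Pi$. It has $s\ge2$ non-edges, since $\mathcal P$ contains all graphs with at most one edge. Build the instance from the proof of Theorem 4.1 for this $H$. The upper bound of Lemma 3.6 holds as before.

The heavy dimensions of two nonadjacent vertices of $\Gamma$ involve disjoint sets of sites. So the heavy dimensions of an independent set have a far graph consisting of complete bipartite components and isolated vertices. This graph is in $\mathcal P$, which gives the lower bound and hence NP-hardness.

**Case 2: $\mathcal P$ contains all stars, but not all complete bipartite graphs.** We adapt the argument of [LY80]. Consider all pairs $(B,c)$, where $B\notin\mathcal P$ is a connected bipartite graph and $c\in V(B)$. Choose a pair that minimizes the order of a largest component of $B-c$ and, subject to this, the number of components of that order. Let $J$ be the vertex set of a largest component.

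Since $B$ is not a star, $B[J]$ has an edge. Since $B$ is bipartite, an endpoint $c'$ of this edge is not adjacent to $c$.

Given an Independent Set instance $(\Gamma,k_0)$ with $N$ vertices, build a graph $Y$ as follows.

- For each vertex $x$, take a copy of $B-J$ with $c=x$.
- For each edge $xy$, oriented arbitrarily, take a copy of $B[J\cup\{c\}]$ with $c=x$ and $c'=y$.

The copies are otherwise disjoint. No two vertices of $\Gamma$ are adjacent in $Y$. The points of our instance are the vertices of $Y$. For each $x\in V(\Gamma)$, one *star dimension* separates the edges of $Y$ at $x$. Every other edge of $Y$ receives $N+1$ anchor dimensions that separate only this edge. Let $k$ be the number of anchors plus $k_0$.

A feasible set of size at least $k$ contains an anchor for each anchored edge and at least $k_0$ star dimensions. If it contained the star dimensions of both ends of an edge $xy$, then the copies for $x$ and $xy$ would together induce $B$ in the far graph. So these star dimensions give an independent set.

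Conversely, select all anchors and the star dimensions of an independent set $I$. Every component of the far graph contains at most one vertex of $I$. It is bipartite, since it consists of subgraphs of $B$ glued at no more than one vertex.

A component without a vertex of $I$ has at most $|J|$ vertices. If a component contains $x\in I$, then deleting $x$ leaves the components of $B-J-c$ and further components with fewer than $|J|$ vertices. In both cases the choice of $(B,c)$ implies that the component is in $\mathcal P$. By additivity, the selection is feasible.

**Case 3: some star is not in $\mathcal P$.** Let $R$ be the path $y_1y_2y_3$ if $P_3\in\mathcal P$, and the triangle on these vertices otherwise. Then $R\in\mathcal P$. For a triple $a$ of nonnegative integers, let $R(a)$ arise from $R$ by attaching $a_i$ leaves to $y_i$. Only finitely many graphs $R(a)$ are in $\mathcal P$. Choose one of them with $a_1+a_2+a_3$ maximum.

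Start from a graph of maximum degree three and subdivide each edge twice. This raises the independence number by the number of edges [Pol74]. The resulting graph $\Gamma$ is triangle-free. It also has a proper edge coloring with colors $1,2,3$: color the edges at the original vertices first, and then the middle edges. We reduce from Independent Set instances $(\Gamma,k_0)$ of this form, with $N$ vertices.

For a vertex $v$, let $y_i(v)$ be its edge of color $i$, or a new private element of color $i$ if it has no such edge. The triples $\{y_1(v),y_2(v),y_3(v)\}$ of two vertices share one element if the vertices are adjacent, and none otherwise. The points are these elements, together with $a_i$ private leaves for each element of color $i$. With $L:=N+1$, we create

- for each leaf, $L(N+1)$ anchors that separate it from its element,
- for each $v$, $L$ heavy dimensions that separate $y_2(v)$ from $y_1(v)$ and $y_3(v)$, and
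- if $R$ is a triangle, for each $v$, one light dimension that separates $y_1(v)$ from $y_3(v)$.

Let $k$ be the number of anchors plus $Lk_0$.

Given an independent set, select all anchors and the heavy and light dimensions of its vertices. Every component of the far graph is an induced subgraph of $R(a)$, so the selection is feasible.

Conversely, a feasible set of size at least $k$ contains an anchor for every leaf. It also contains heavy dimensions for at least $k_0$ vertices. The triple of each such vertex induces $R$ in the far graph; if $R$ is a triangle, this is because $P_3\notin\mathcal P$.

Suppose that two such vertices $u$ and $v$ are adjacent, with $y_i(u)=y_i(v)$. This element has a neighbor $z$ in the far graph that lies in the triple of $u$. If $z$ were separated from another element of the triple of $v$, then these two elements would lie in the triple of a third vertex, which would form a triangle with $u$ and $v$. Hence the triple of $v$, its leaves and $z$ induce $R(a)$ with one more leaf at $y_i$. This contradicts the choice of $a$. □

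## 5 The $L_p$-Distances

For finite $p$, identity (3.1) fails, and only trivial cases remain tractable. Call a hereditary property $\Pi$ *fragile* if there is a graph $W$ with an edge $e$ such that

- $W$ is an induced subgraph of arbitrarily large graphs in $\Pi$, and
- $W-e\notin\Pi$.

### 5.1 NP- and W[1]-Hardness

We first show how to realize any graph so that only a few chosen pairs react to the deletion of dimensions.

**Lemma 5.1.** *Let $c\in\{1,2\}$ and $\lambda:=c^p$. Suppose that we are given an $n$-vertex graph $G$, integers $N,t\ge1$, and a set of pairwise disjoint* special *vertex pairs. Each special pair $f$ has a set $X_f\subseteq[N]$ and a threshold $\theta_f\in[t+1]$, where $\theta_f=1$ if $c=1$.*

*In time polynomial in $n$, $N$ and $t$, one can compute a radius and a dataset over $\{0,1,c\}$, with dimensions $1,\dots,N$ and additional* padding *dimensions, such that the following holds after deleting any set $D$ of at most $t$ dimensions.*

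*(a) A non-special pair is an edge if and only if it is an edge of $G$.*

*(b) A special pair $f$ is an edge if and only if $\lambda|D\cap X_f|+\pi_f\ge\lambda\theta_f$, where $\pi_f$ counts the padding dimensions in $D$ in which the two points of $f$ differ.*

*Each padding dimension is counted for at most two special pairs.*

*Proof.* For each special pair $f$, give one fixed endpoint the value $c$ in the dimensions of $X_f$. All other entries in the first $N$ dimensions are 0. Let $\sigma(uv)\le\lambda N$ be $\lambda$ times the number of these dimensions in which both $u$ and $v$ are nonzero. Define the integers
$$\tau(uv):=\begin{cases}\lambda(\theta_{uv}-1)/2&\text{if $uv$ is special},\\-\lambda&\text{if $uv$ is a non-special edge},\\ \lambda t&\text{otherwise.}\end{cases}$$

Put $\sigma_0:=\lambda(N+t)$. For each pair $uv$, add $\sigma_0-\tau(uv)-\sigma(uv)\ge0$ padding dimensions with entry 1 at $u$ and $v$ and entry 0 elsewhere. Then add padding dimensions with a single 1 until all points have the same value $\|x_v\|_p^p=w$, for some $w\ge\sigma_0+2\lambda$.

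Within each dimension, all nonzero entries are equal. With $r:=2w-2\sigma_0-\lambda$, we therefore get
$$\|x_u-x_v\|_p^p=2w-2(\sigma_0-\tau(uv))=r+\lambda+2\tau(uv).$$
Non-special edges have distance $r-\lambda$, and non-special non-edges have distance $r+\lambda+2\lambda t$. Deleting a dimension lowers a distance by at most $\lambda$, which proves (a).

A special pair $f$ has distance $r+\lambda\theta_f$, and deleting $D$ lowers it by exactly $\lambda|D\cap X_f|+\pi_f$. This proves (b). The last claim holds because a padding dimension has at most two nonzero entries. □

**Theorem 5.2.** *If $\Pi$ is hereditary and fragile, then $L_p$-HG($\Pi$) is NP-hard and W[1]-hard with respect to $t$, even for $\Sigma=\{0,1,2\}$.*

*Proof.* Let $W$ and $e$ witness fragility, and put $q:=|V(W)|$. Call a graph $A$ on $[q]$ *abundant* if, for every $m$, some graph in $\Pi$ contains $W$ and $m$ copies of $A$ as vertex-disjoint induced subgraphs.

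By the pigeonhole principle, some graph is abundant. A copy of $W-e$ is not abundant. Passing from one to the other a pair at a time, we find an abundant graph $A$ and a non-abundant graph $A'$ that differ in a single pair $g$.

Fix $m_0\ge1$ such that no graph in $\Pi$ contains $W$ and $m_0$ copies of $A'$ as disjoint induced subgraphs. By Lemma 2.1, there is a fixed template $T$ such that every $T^m$ is in $\Pi$ and consists of $W$ and $m$ blocks inducing $A$. We apply Lemma 5.1 to $G=T^m$ and allow $t$ deletions.

**Case 1: $g$ is an edge of $A$.** We reduce from Hitting Set with universe $[N]$ and solution size $t$, and we take $c=1$. For each set $X$ of the instance, use $m_0+2t$ blocks. In each of these blocks the copy $f$ of $g$ is special, with $X_f=X$ and $\theta_f=1$.

Deleting a hitting set of size at most $t$ produces $T^m\in\Pi$. Conversely, suppose that a set $D$ of at most $t$ dimensions misses some $X$. The padding dimensions in $D$ affect at most $2t$ special pairs. So at least $m_0$ blocks of $X$ induce $A'$, while $W$ is intact. The resulting graph is not in $\Pi$.

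**Case 2: $g$ is a non-edge of $A$.** We reduce from Independent Set on a graph $\Gamma$ with vertex set $[N]$, at least one edge, and solution size $t$. We take $c=2$. The pair $e$ in $W$ is special, with $X_e=[N]$ and $\theta_e=t$. For each edge $uv$ of $\Gamma$, use $m_0$ blocks. In each of these blocks the copy $f$ of $g$ is special, with $X_f=\{u,v\}$ and $\theta_f=2$.

Deleting an independent set of size $t$ produces $T^m\in\Pi$. Conversely, suppose that deleting a set $D$ with $|D|\le t$ produces a graph in $\Pi$. Then $e$ is an edge, because $W-e\notin\Pi$. As $\lambda\ge2$, this forces $D\subseteq[N]$ and $|D|=t$. If $D$ contained both ends of an edge of $\Gamma$, then $m_0$ blocks would induce $A'$ alongside $W$, which is impossible. Thus $D$ is an independent set.

Both reductions run in polynomial time and preserve the parameter. □

For cluster graphs we may take $W=A=K_3$ and $A'=P_3$. This is Case 1, which reduces from Hitting Set and uses only the values 0 and 1. It answers the question on finite alphabets in [Fro12].

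**Corollary 5.3.** *For cluster graphs, $L_p$-HG is NP-hard and W[2]-hard with respect to $t$, even for binary data.*

### 5.2 A Dichotomy

**Theorem 5.4.** *Let $\Pi$ be finitely defined, and fix a finite alphabet $\Sigma$ with $\{0,1,2\}\subseteq\Sigma\subseteq\mathbb Q$. Suppose that there is an $n_0$ such that every graph in $\Pi$ with at least $n_0$ vertices stays in $\Pi$ when any edge is deleted. Then $L_p$-HG($\Pi$) is polynomial-time solvable. If there is no such $n_0$, it is NP-complete and W[1]-hard with respect to $t$.*

*Proof.* Suppose that $n_0$ exists. The graph $G_{[d]}$ is a spanning subgraph of every $G_K$. For $n\ge n_0$, therefore, $[d]$ is feasible whenever any set is, and one test suffices. For $n<n_0$, there are at most $|\Sigma|^{n_0}$ different columns, and we try every possible number of retained copies of each.

Otherwise, there are arbitrarily large graphs $G\in\Pi$ with an edge $e$ such that $G-e\notin\Pi$. A forbidden induced subgraph of $G-e$ contains both ends of $e$. Let $W$ be the graph that $G$ induces on its vertices. Then $W-e\notin\Pi$, and $W$ has bounded order. One pair $(W,e)$ thus occurs for arbitrarily large $G$. So $\Pi$ is fragile, and Theorem 5.2 applies. □

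A similar alternative holds for every additive hereditary property. If it is closed under edge deletion, the problem amounts to testing whether $G_{[d]}\in\Pi$. Otherwise, adding isolated vertices to a counterexample shows that it is fragile.

## 6 Conclusion

We have determined, assuming P ≠ NP, which finitely defined graph properties can be uncovered efficiently by deleting dimensions, in two settings. Under the maximum of arbitrary distances, Froese's propagation algorithm covers every tractable case once a bounded number of points has been guessed. All other cases are hard even to approximate. Under an $L_p$-distance over a fixed finite alphabet containing $\{0,1,2\}$, the problem is tractable only if deleting dimensions never helps on large datasets.

**Future Work.** The main remaining case is $L_\infty$-HG($\Pi$) for wild properties that are neither additive nor closed under join. Theorem 4.3 shows that a complete answer must include matching algorithms.

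Case 2 of Theorem 5.2 uses three symbols, and we do not know whether two always suffice. Finally, the exponent of the running time in Theorem 3.2 depends on $\mathcal F$, and our bound on it is large. It would be useful to determine the best exponent for a given tame property.
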